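\documentclass[11pt,letterpaper]{article}
\usepackage{fullpage}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\xhdr}[1]{\vspace{3pt}\noindent\textbf{#1.}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{A Coin-Flip Proof of the Prophet Inequality\\
with Strategic Reward Signaling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A searcher inspects independent, non-negative, integrable rewards in turn. If she takes the
first one that reaches half of their expected maximum, she earns at least half of that
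expected maximum. Tang, Xu, Zhang and Zhu (2024) proved that the same rule keeps a
$\frac{1-1/e}{2}$ fraction when each reward belongs to a player who designs a signal about it
so as to be chosen as often as possible.

We prove their theorem in a few lines, without finding the players' optimal signals. It is
enough to compare each player with one who recommends himself whenever his reward reaches the
threshold or an independent coin lands heads. Distributions with atoms need no separate
treatment. The same comparison shows that (1) the guarantee persists if only some players are
strategic and the rest reveal their rewards; and (2) no deterministic static threshold policy
that keeps the exact classic ratio $\frac12$ has a better worst-case constant.
\end{abstract}

\section{Introduction}

The prophet inequality of \citet{KS77} compares a searcher, who sees independent non-negative
rewards $X_1,\dots,X_N$ one at a time and may keep only one, with a prophet, who collects
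$\OPT=\E[\max_i X_i]$. The searcher can secure $\OPT/2$, and one fixed threshold suffices
\citep{SC84}. A convenient choice for that threshold is $\OPT/2$ itself \citep{W95,KW12}.

An employer interviewing candidates does not see their quality directly. She sees the evidence
they choose to present. \citet{TXZZ24} model this by giving each reward to a player who wants
to be selected and commits to a signaling scheme, as in Bayesian persuasion \citep{KG11}. The
searcher then applies her threshold to posterior means. Their main theorem (Theorem~4.1 there)
says that, for arbitrary distributions, the threshold $\OPT/2$ still earns
$\frac{1-1/e}{2}\OPT$.

Their proof has four steps. It shows that an optimal player pools all rewards above a personal
cutoff. It bounds $\OPT$ in terms of these cutoffs. It analyzes an auxiliary threshold at which
everybody is rejected with probability $(1-1/N)^N$. It then returns to $\OPT/2$ by
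monotonicity. When there are atoms, the cutoffs and the auxiliary threshold must be redefined
and the argument repeated.

\xhdr{Our Results}
We prove the same theorem (Theorem~\ref{thm:main}) without any of these steps. Fix a threshold
$T>0$, and call $r_i=\E[(X_i-T)^+]$ the \emph{surplus} of player $i$. Passing off a low reward
as a high one uses up at most $T$ of this surplus. The player can therefore afford to do so with
probability $\min\{1,r_i/T\}$, and an optimal player is rejected with probability at most
$e^{-r_i/T}$ when he is inspected (Lemma~\ref{lem:coin}). At $T=\OPT/2$ the surpluses add up to
at least $T$, so the searcher leaves empty-handed with probability at most $1/e$. This is the
whole argument for strategic players.

The lemma has two further consequences. The guarantee holds for any mixture of strategic and
fully revealing players (Corollary~\ref{cor:mixed}). Also, the constant is optimal among
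\emph{all} deterministic static thresholds that earn at least $\OPT/2$ in the classic setting
(Proposition~\ref{prop:tight}). Tang et al.\ proved optimality within an interval of standard
thresholds, and asked in their Remark~4.1 about thresholds outside it. We do not revisit their
separate results for i.i.d.\ and log-concave rewards.

\xhdr{Additional Related Work}
Besides \citet{TXZZ24}, the closest work is that of \citet{DMZ22}. They had earlier obtained the
constant $\frac12(1-1/e)$ for anonymous posted prices with ROI-constrained value maximizers, a
model whose similar structure Tang et al.\ point out. We have not compared our argument with
their proof line by line, and claim no priority for the outline of showing that someone is
accepted with probability at least $1-1/e$. \citet{JS26} study anonymous pricing for mixtures of
value and utility maximizers, which is related in spirit to Corollary~\ref{cor:mixed}.

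Our ingredients are familiar. Splitting the payoff into a threshold part and a surplus part, and
bounding $\OPT$ by $T+\sum_i r_i$, is the standard proof of the classic inequality
\citep{SC84,KW12}; see \citet{Z26} for a recent account. Our signaling scheme is modeled on the
prosecutor of \citet{KG11}, who accuses every guilty defendant and a random fraction of the
innocent. Bounding equilibria through an explicit deviation is the usual method in
price-of-anarchy analysis, and \citet{BMSW25} apply it to a different disclosure game. The
simplification here comes from seeing that this crude scheme, which depends on the prior only
through $r_i$, already gives the sharp constant.

\section{Preliminary}

The rewards $X_1,\dots,X_N$ are independent and non-negative, with known distributions and
$\OPT=\E[\max_i X_i]<\infty$. Nothing else is assumed about them.

\xhdr{Game Timeline}
The searcher announces a deterministic threshold $T$. Each player $i$ then commits to a
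\emph{signaling scheme}, that is, a randomized map from $X_i$ to a signal $\sigma_i$. Different
players randomize independently. The searcher knows the schemes and evaluates player $i$ by the
posterior mean $Y_i=\E[X_i\mid\sigma_i]$. We say that he \emph{passes} if $Y_i\ge T$. She visits
the players in the order $1,\dots,N$ and receives the reward of the first who passes, or $0$ if
nobody does. Write
\[
  p_i=\Pr[Y_i\ge T],\qquad w_i=\prod_{j<i}(1-p_j),\qquad \rho=\prod_{j=1}^N(1-p_j)
\]
for the probabilities that player $i$ passes, that he is reached, and that nobody passes.

Player $i$ is selected with probability $w_ip_i$, and he has no influence on $w_i$. In the
\emph{strategic setting}, each player therefore uses an \emph{optimal} scheme, meaning one that
maximizes $p_i$.\footnote{Our bounds hold for every choice of optimal schemes. That such schemes
exist plays no part in the proofs; for completeness it is checked in
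Appendix~\ref{apx:exist}.} In the \emph{classic setting}, each player reveals his reward, so
$Y_i=X_i$.

\xhdr{The Searcher's Payoff}
Whether player $i$ is reached is independent of $(X_i,\sigma_i)$, and $\sum_i w_ip_i=1-\rho$.
Conditioning on $\sigma_i$, the searcher's expected payoff under any schemes is thus
\begin{equation}\label{eq:payoff}
  u=\sum_i w_i\,\E\big[X_i\one\{Y_i\ge T\}\big]
   =T(1-\rho)+\sum_i w_i\,\E\big[(Y_i-T)^+\big].
\end{equation}

\begin{definition}[Robustness, after \citealp{TXZZ24}]
A threshold policy chooses $T$ as a function of the distributions. It is
\emph{$\alpha$-robust} if, on every instance, $u\ge\alpha\cdot\OPT$ in the strategic setting and
$u\ge\OPT/2$ in the classic setting.
\end{definition}

\section{Warm-up: What a Player Can Get from One Coin}

\begin{lemma}[Coin-Flip Bound]\label{lem:coin}
Let $T>0$ and $r_i=\E[(X_i-T)^+]$. Every optimal scheme of player $i$ satisfies
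\[
  p_i\ge\min\{1,r_i/T\},\qquad\text{and hence}\qquad 1-p_i\le e^{-r_i/T}.
\]
\end{lemma}

\begin{proof}
Let $q=\min\{1,r_i/T\}$; we may assume $q>0$. Consider the scheme that tosses an independent coin
with heads probability $q$, and reveals only whether the event
$A=\{X_i\ge T\}\cup\{\text{heads}\}$ occurred. Since $X_i\ge0$,
\[
  \E\big[(X_i-T)\one_A\big]=r_i-q\,\E\big[(T-X_i)^+\big]\ge r_i-qT\ge0 .
\]
So $\E[X_i\mid A]\ge T$, and this scheme passes with probability at least $\Pr[A]\ge q$. An
optimal scheme does at least as well. The second bound follows from $1-x\le e^{-x}$.
\end{proof}

\section{Achieving \texorpdfstring{$\frac{1-1/e}{2}$}{(1-1/e)/2}-robustness without Cutoffs}
\label{sec:main}

\begin{theorem}[\citealp{TXZZ24}]\label{thm:main}
For any independent non-negative rewards with $\OPT<\infty$, the threshold $T=\OPT/2$ earns at
least $\frac{1-1/e}{2}\OPT$ in the strategic setting and at least $\frac12\OPT$ in the classic
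setting. That is, it is $\frac{1-1/e}{2}$-robust.
\end{theorem}

The constant cannot be improved, as the next statement shows when $N\to\infty$. Its proof is in
Appendix~\ref{apx:tight}.

\begin{proposition}[Tightness for All Static Thresholds]\label{prop:tight}
For every $N\ge2$ and $\varepsilon>0$ there is an instance with $N$ players on which every
deterministic threshold that earns at least $\OPT/2$ in the classic setting earns at most
\[
  \left(\frac{1-\big(1-\frac1{N-1}\big)^{N-1}}{2}+\varepsilon\right)\OPT
\]
in the strategic setting, whichever optimal schemes are used. Consequently, no threshold policy
is $\alpha$-robust for any $\alpha>\frac{1-1/e}{2}$.
\end{proposition}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
If $\OPT=0$ there is nothing to prove, so let $T=\OPT/2>0$. Taking expectations in
$\max_iX_i\le T+\sum_i(X_i-T)^+$ gives
\begin{equation}\label{eq:surplus}
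  \sum_i r_i\ge\OPT-T=T .
\end{equation}
In the strategic setting, Lemma~\ref{lem:coin} and \eqref{eq:surplus} give
$\rho\le e^{-\sum_i r_i/T}\le1/e$. By \eqref{eq:payoff},
\[
  u\ge T(1-\rho)\ge\frac{1-1/e}{2}\,\OPT .
\]
In the classic setting, $Y_i=X_i$ and $w_i\ge\rho$. By \eqref{eq:payoff} and \eqref{eq:surplus},
\[
  u\ge T(1-\rho)+\rho\sum_i r_i\ge T=\OPT/2 . \qedhere
\]
\end{proof}

\begin{remark}[All Equilibria]
The bound also holds for every profile of schemes that forms a Nash equilibrium. There a player
can fail to maximize $p_i$ only if $w_i=0$, and in that case $\rho=0$.
\end{remark}

\subsection{Partly Strategic Players}

The searcher does not need to know which players are strategic.

\begin{corollary}\label{cor:mixed}
Under the assumptions of Theorem~\ref{thm:main}, suppose that the players in an arbitrary set $S$
use optimal schemes and the others reveal their rewards. Then $T=\OPT/2$ earns at least
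$\frac{1-1/e}{2}\OPT$.
\end{corollary}

\begin{proof}
Assume $T>0$ and let $s=\sum_{i\in S}r_i/T$. Lemma~\ref{lem:coin} gives $\rho\le e^{-s}$, and
\eqref{eq:surplus} gives $\sum_{i\notin S}r_i\ge T(1-s)$. Keeping only the terms $i\notin S$ of
the last sum in \eqref{eq:payoff},
\[
  u\ge T(1-\rho)+\rho T(1-s)=T(1-\rho s)\ge T(1-se^{-s})\ge T(1-1/e). \qedhere
\]
\end{proof}

\section{Conclusion and Future Directions}

Both halves of the theorem rest on the single inequality \eqref{eq:surplus}. A revealing player
hands his surplus to the searcher. A strategic player spends it on being accepted more often,
which lowers her risk of accepting nobody.

Proposition~\ref{prop:tight} relies on the requirement of a full $\OPT/2$ in the classic setting,
and some of the thresholds it excludes miss that mark only narrowly. It does not determine the
best strategic ratio when the requirement is relaxed to $(\frac12-\varepsilon)\OPT$ or dropped.
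Nor does it cover randomized or player-dependent thresholds.

\appendix

\section{Missing Proof in Section~\ref{sec:main}}\label{apx:tight}

We start from the hard instance of \citet{TXZZ24}, in which one sure reward is followed by long
shots. The new feature is a rare value slightly above the sure reward. It forces the threshold
into a short interval.

\begin{proof}[Proof of Proposition~\ref{prop:tight}]
Let $n=N-1$, $0<\delta<\frac12$ and $M\ge1/\delta$. Set $X_1=1$. Independently for
$i=2,\dots,N$, let $X_i$ equal $M$ with probability $\frac1{nM}$, equal $1+\delta$ with
probability $\frac\delta n$, and equal $0$ otherwise. As $M\to\infty$, the event $\max_iX_i=M$
has vanishing probability and contributes $M\big(1-(1-\frac1{nM})^n\big)\to1$ to $\OPT$. Hence
\[
  \OPT\longrightarrow 2+\delta\big(1-(1-\delta/n)^n\big)>2 .
\]
Fix $M$ large enough that $\OPT>2$.

In the classic setting, a threshold $T\le1$ takes $X_1$ and earns $1$. A threshold $T>1+\delta$
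can take only the value $M$, and earns at most $n\cdot M\cdot\frac1{nM}=1$. So any threshold
that earns $\OPT/2$ or more lies in $(1,1+\delta]$.

Consider such a threshold in the strategic setting. Player $1$ never passes. For $i\ge2$,
\[
  \frac{r_i}{T}\ge\frac1n\Big(\frac1T-\frac1M\Big)\ge\frac{1-2\delta}{n}=:q,
  \qquad
  \E[X_i]=\frac{1+\delta+\delta^2}{n}\le\frac{1+2\delta}{n}.
\]
Since $q<1$, Lemma~\ref{lem:coin} gives $p_i\ge q$, and so $w_i\le(1-q)^{i-2}$. The first
expression in \eqref{eq:payoff} now yields
\[
  u\le\sum_{i=2}^N w_i\,\E[X_i]
   \le\frac{1+2\delta}{n}\cdot\frac{1-(1-q)^n}{q}
   \le\frac{1+2\delta}{1-2\delta}\Big(1-\big(1-\tfrac1n\big)^n\Big).
\]
Divide by $\OPT>2$ and take $\delta$ small enough.
\end{proof}

\section{Existence of Optimal Schemes}\label{apx:exist}

This appendix only confirms that the strategic setting is well defined; no proof above uses it.
The scheme below is the pooling scheme of \citet{TXZZ24}, written in quantiles.

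Write $X_i=Q(U)$ with $Q$ non-increasing and $U$ uniform on $(0,1)$. The player can generate $U$
from $X_i$ by private randomization. The function $g(p)=\int_0^p(Q(v)-T)\,\mathrm dv$ is
continuous with $g(0)=0$, so there is a largest $p^*\in[0,1]$ with $g(p^*)\ge0$. Among events of
probability $p$, the event $\{U\le p\}$ maximizes the integral of $X_i$. Every scheme therefore
satisfies
\[
  0\le\E\big[(Y_i-T)^+\big]=\E\big[(X_i-T)\one\{Y_i\ge T\}\big]\le g(p_i),
\]
and so $p_i\le p^*$. Revealing whether $U\le p^*$ attains this bound.

\end{document}
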